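# Cautious Calibration with the Least Underconfidence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cautious calibration map must stay below the true class probability at each score with confidence $q$, and to be useful it must not stay far below it. Allikivi, Järve and Kull proved the first property for bounds computed from a monotonic statistic on a window of labels. Their theorem leaves the second open. We construct a map that has the same finite-sample guarantee and needs no window size. Its total expected underconfidence is within a factor $1+O(A^{-2/3})$ of the least possible, where $A=\log\frac1{1-q}$. This holds for every sample size $n$ and every monotonic true map, even against a competitor designed for that map. We prove that the order $A^{-2/3}$ is optimal, and that every method covered by the earlier theorem loses a factor of order at least $\sqrt{\log\log n/A}$ on some map. The construction also gives two-sided intervals whose expected length is within a factor $1+O(A^{-2/3})$ of the shortest possible at each score.

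## 1 Introduction

When a predicted probability determines how much risk a system takes, overestimating it can cost far more than underestimating it. Allikivi, Järve and Kull [2] therefore proposed *cautious calibration*, in which each calibrated probability is replaced by a lower confidence bound.

Their method applies a statistic to the $m$ labels that end at a given position in the sorted calibration set. It then inverts a hypothesis test as though these labels had a common success probability. Their main theorem shows that the bound remains valid for any nondecreasing probabilities, provided that changing a 0 to a 1 never decreases the statistic.

This result does not say which statistic or window to use, or how close the bound comes to the truth. Indeed, the map that always outputs zero has the same guarantee. Adaptive windows and statistics with analytically tractable distributions are left as future work in [2].

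We strengthen the theorem by adding optimality at every true map. Our bound is valid in the same sense, and as $q\to1$ its underconfidence matches that of the best valid method for the map that generated the data. The convergence is uniform over maps and sample sizes, and we determine its optimal rate. We also show that bit-flipping monotonicity, the hypothesis of [2], must be given up to achieve even a bounded factor.

After an example and a review of earlier methods, Section 4 gives the construction and the results. All proofs are in Supplementary B.

## 2 Example Scenario: Choosing a Window

The following informal comparison shows why the window matters. If the true probability is $0.95$ throughout, a window of length $m$ gives a bound that is too low by order $\sqrt{A/m}$, so the longest window is best. If the probability rises linearly from $0.9$ to $1$, the window adds a bias of order $m/n$, and the best length is of order $A^{1/3}n^{2/3}$. If the probability jumps from $0.9$ to $1$, then well after the jump the window should stop at the jump, and the error is of order $A/m$.

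One map can contain all three behaviours. Trying every window and correcting for the search is a natural remedy, but the correction grows with $n$. Our aim is to make the cost of this choice negligible.

## 3 Related work

**Hypothesis testing lower bounds [2].** The HTLB+CP and HTLB+MAXCP methods use the Clopper–Pearson bound on one window, or a recalibrated maximum over several windows. Both outputs are nondecreasing in every label, also after the post-processing used there. Theorem 3 applies to all such methods.

**Confidence bands [7, 8, 15].** Dimitriadis et al. [7] combine Clopper–Pearson bounds over all windows by a union bound, improving on Yang and Barber [15] for binary labels. Dümbgen [8] obtains sharp asymptotic results for Gaussian data. These bands cover all positions simultaneously. That is a stronger guarantee than the one studied in [2] and here, and their width bounds contain logarithmic factors in $n$. The lower band of [7] is also nondecreasing in every label.

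**Adaptation to each function [5].** The closest result is due to Cai, Low and Xia. In Gaussian models they construct two-sided intervals whose expected length at each monotonic function is within a constant factor of the shortest possible. Their white-noise factor is $12.67$ at $q=0.99$, and their bounds give a factor of about $10$ as $q\to1$. We borrow their benchmark, their comparison with a truncated function, and the idea of selecting a scale from independent data. We treat Bernoulli labels, including probabilities near 0 or 1, and obtain a factor that tends to one. We know of no earlier result with this property in either model.

**One-sided tests at a point [3, 11].** Armstrong [3] shows that adaptive one-sided testing at a point costs an iterated logarithm in Gaussian regression. Müller et al. [11] use time-uniform martingale tests for the same type of hypothesis. Our proof of Theorem 3 starts from Armstrong's mixture argument. Theorem 1 shows that this cost disappears when underconfidence is summed over the map.

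**Likelihood ratios and isotonic fits [4, 6].** These methods give intervals without tuning parameters, with asymptotic coverage. Our statistic is a capped, one-sided relative of the likelihood ratio of Banerjee and Wellner [4]. We control it in finite samples through the cycle description of concave majorants, which goes back to Sparre Andersen and Spitzer [13, 14].

## 4 Optimal Cautious Calibration

### 4.1 Notation

We condition on the sorted scores of the calibration set. The labels $Y_i\sim\mathrm{Bernoulli}(c_i)$ are then independent, and the true map $\mathbf c=(c_1,\dots,c_n)$ is *monotonic*: $0\le c_1\le\dots\le c_n\le1$. We write
$$\alpha=1-q,\qquad A=\log(1/\alpha),\qquad \eta=A^{-2/3}.$$
Throughout we assume $A\ge2$, which includes every $q\in[0.87,1)$. The letters $C$ and $\kappa$ denote positive absolute constants whose values may change.

**Definition 1.** A map $L=(L_1,\dots,L_n)$ with $L_k:\{0,1\}^n\to[0,1]$ is **$q$-cautious** if $P_{\mathbf c}(L_k>c_k)\le1-q$ for all $k$ and all monotonic $\mathbf c$.

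Theorem 1 of [2] gives exactly this property: apply it to the smallest attainable statistic value whose bound exceeds $c_k$. Where that method gives no bound, we take the bound to be zero.

**Definition 2.** The **underconfidence** of $L$ at position $k$, and in total, is
$$g_k(L,\mathbf c)=E_{\mathbf c}(c_k-L_k)_+,\qquad G(L,\mathbf c)=\sum_k g_k(L,\mathbf c).$$
Let $g_k^*(\mathbf c)$ be the infimum of $g_k(L,\mathbf c)$ over all $q$-cautious maps, and let $G^*(\mathbf c)=\sum_kg_k^*(\mathbf c)$.

A competitor in this infimum must be valid for every true map, but it may be designed with full knowledge of $\mathbf c$. In particular, it may use the best statistic and the best window at each position.

### 4.2 Motivation

Labels to the right of $k$ cannot show that $c_k$ is large, because the map may jump just after $k$. They can, however, suggest how far above a candidate value $p$ we should look. Since they are independent of the labels up to $k$, following this suggestion does not affect validity.

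We use the suggested distance to cap a likelihood ratio computed from the left labels. The cap limits overfitting on short windows. We also start the likelihood ratio slightly above $p$, which limits overfitting on long windows. Together these two changes give a null bound that does not depend on $n$.

### 4.3 Lower Bound Calculation

**Evidence from the two sides.** For $0<u<1$, put $V(u)=u(1-u)$ and $v(u)=\min(u,1-u)$. Define
$$H_k(u)=\frac1{V(u)}\max_{0\le m\le k}\sum_{i=k-m+1}^{k}(Y_i-u),\qquad
N_k(u)=\frac1{V(u)}\max_{0\le m\le n-k}\sum_{i=k+1}^{k+m}(u-Y_i),$$
and set $H_k(u)=0$ for $u\ge1$. The left labels give the statistic and the right labels give the scale:
$$T_k(a,b)=\int_a^bH_k(u)\,du,\qquad d_k(p)=\sup\{\delta\in(0,v(p)):\ \delta N_k(p+\delta)\le1\}.$$

**Definition 3.** Let $\psi(K)=2\log(3+|\log K|)$. A value $p\in(0,1)$ is **rejected** at position $k$ if, for some $K>0$,
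$$T_k\big(p+\eta Kd_k(p),\ p+Kd_k(p)\big)\ \ge\ A+5A^{1/3}+\psi(K).\tag{1}$$
The bound $\hat L_k$ is the supremum of the rejected values, or $0$ if there are none.

**Guarantees.** Our main result is the following.

**Theorem 1.** *The map $\hat L$ is $q$-cautious. For every $n$ and every monotonic $\mathbf c$,*
$$G(\hat L,\mathbf c)\le\big(1+CA^{-2/3}\big)\,G^*(\mathbf c).$$
*Moreover, at every position $k$,*
$$g_k(\hat L,\mathbf c)\le\Big(1+CA^{-2/3}+C\,\frac{\log\log 3k}{A}\Big)\,g_k^*(\mathbf c).$$

Reversing the order of the labels and exchanging the classes gives the upper bound $\hat U_k=1-\hat L_{n+1-k}(1-Y_n,\dots,1-Y_1)$. Call a data-dependent interval $I\subseteq[0,1]$ *valid at $k$* if $P_{\mathbf c}(c_k\in I)\ge q$ for all monotonic $\mathbf c$. For intervals, the iterated logarithm disappears at each single position.

**Corollary 1.** *Compute $\hat L_k$ and $\hat U_k$ at level $1-\alpha/2$. Then $\hat I_k=[\hat L_k,\hat U_k]$, taken to be empty if the ends cross, is valid at $k$. For all $n$, $k$ and monotonic $\mathbf c$,*
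$$E_{\mathbf c}|\hat I_k|\le\big(1+CA^{-2/3}\big)\inf_{I\text{ valid at }k}E_{\mathbf c}|I|.$$

**Limits of other methods.** The first inequality of Theorem 1 is optimal up to the value of $C$.

**Theorem 2.** *There is an absolute constant $A_0$ with the following property. If $A\ge A_0$ and $n\ge A_0A$, then for every $q$-cautious $L$ some monotonic $\mathbf c$ satisfies*
$$G(L,\mathbf c)\ge\big(1+\kappa A^{-2/3}\big)\,G^*(\mathbf c)>0.$$

Within the class considered in [2], the factor cannot even be bounded in $n$.

**Theorem 3.** *Let $n$ exceed an absolute constant, and let $L$ be $q$-cautious.*

*(a) If every $L_k$ is nondecreasing in every label, then some monotonic $\mathbf c$ satisfies*
$$G(L,\mathbf c)\ge\kappa\sqrt{\log\log n/A}\;G^*(\mathbf c)>0.$$

*(b) Without that assumption, for each $k\ge n/2$ some monotonic $\mathbf c$ satisfies*
$$g_k(L,\mathbf c)\ge\kappa\sqrt{\log\log n/A}\;g_k^*(\mathbf c)>0.$$

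Part (b) is a Bernoulli version of the phenomenon in [3]. It shows that the second inequality of Theorem 1 needs a term that grows with $k$.

### 4.4 Practical Calculation of Lower Bounds

Suppose that isotonic regression on $Y_1,\dots,Y_k$ produces bins of sizes $\ell_j$ and means $\mu_j$. Then $V(u)H_k(u)=\sum_j\ell_j(\mu_j-u)_+$. Writing $\tilde\mu_j$ for $\mu_j$ clipped to $[a,b]$, we get for $a<1$
$$T_k(a,b)=\sum_j\ell_j\Big(\mu_j\log\frac{\tilde\mu_j}{a}+(1-\mu_j)\log\frac{1-\tilde\mu_j}{1-a}\Big),$$
with $0\log0=0$. Isotonic regression on the remaining labels gives $N_k$ in the same way.

The rejected values form an interval starting at zero (Proposition 1), so $\hat L_k$ can be located by bisection. No simulated null distribution is needed. Restricting $K$ to a grid can only lower the bound and therefore preserves cautiousness.

## 5 Discussion and Conclusion

For large $A$ and $n\ge A_0A$, not knowing the true map costs a factor $1+\Theta(A^{-2/3})$ in total underconfidence. A single explicit method attains this factor, and no method that is monotonic in the labels can do so for all $n$.

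Our constants are large and have not been optimized. At a level such as $q=0.99$, we prove a factor independent of $n$ and $\mathbf c$, but not one close to one, and we make no empirical claim. As in [2], coverage holds at each position rather than simultaneously. The best constant in front of $A^{-2/3}$ remains open.

# Supplementary Material

## A ALGORITHM

Given the sorted labels and $q$, do the following for each $k$.

1. Fit isotonic regressions separately to $Y_1,\dots,Y_k$ and to $Y_{k+1},\dots,Y_n$.
2. Obtain $T_k$ from the first fit and $d_k$ from the second.
3. Bisect over $p$, moving upward when (1) holds for some $K$ and downward otherwise. The limit is $\hat L_k$.

## B THEOREMS & PROOFS

We drop the index $k$ when it is fixed. We often use that $v$ is 1-Lipschitz and that $v/2\le V\le v$. We also use the coupling $Y_i=\mathbf 1\{U_i\le c_i\}$ with independent uniform $U_i$: raising the probabilities cannot decrease the mean of a nondecreasing function of the labels.

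### B.1 Cautiousness

Since $(Y_i-u)/(1-u)$ is nonincreasing in $u$, both $uH(u)$ and $H(u)$ are nonnegative and nonincreasing. Likewise $N$ is nonnegative and nondecreasing. For $0<a<b$ this gives three facts.

- **(T1)** $T(a',b')\ge T(a,b)$ if $0<a'\le a$ and $b'-a'\ge b-a$.
- **(T2)** $T(ra,rb)\ge T(a,b)$ if $0<r\le1$.
- **(T3)** $T(b-x,b)/x$ is nondecreasing in $x\in(0,b)$.

Call $\delta$ *admissible at $p$* if it belongs to the set defining $d(p)$. All sufficiently small $\delta$ are admissible, so $d(p)>0$.

**Proposition 1.** *The function $p+d(p)$ is nondecreasing and $d(p)/p$ is nonincreasing. If $p$ is rejected, so is every $p'\in(0,p)$.*

*Proof.* Let $p'<p$. If $\delta'$ is admissible at $p'$ and $p'+\delta'>p$, then $p'+\delta'-p$ is admissible at $p$. If $\delta$ is admissible at $p$, then $\delta p'/p$ is admissible at $p'$. This proves the first two claims.

Suppose (1) holds for $(p,K)$, and put $r=d(p')/d(p)\ge p'/p$. If $r\le1$, then (T2) followed by (T1) shows that (1) holds for $(p',K)$.

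If $r>1$, take $K'=K$ when $K\le1$, and $K'=\max(1,K/r)$ otherwise. Then $\psi(K')\le\psi(K)$. Also $K'r\ge K$, so the interval of integration for $(p',K')$ is at least as long as that for $(p,K)$. Its left end is no larger. This is immediate if $K'=K/r$. Otherwise $K'\le\min(1,K)$, and the first claim gives
$$p'+\eta K'd(p')\le p+\eta K'd(p)\le p+\eta Kd(p).$$
Now (T1) shows that (1) holds for $(p',K')$. ∎

The next bound is the reason that no correction depending on $n$ is needed.

**Proposition 2.** *If $0<p<1$ and $c_k\le p<a<b$, then*
$$\log E_{\mathbf c}\,e^{T_k(a,b)}\le3\sqrt{\frac{b-p}{a-p}}.$$

*Proof.* We may assume $a<b\le1$. Since $T$ is nondecreasing in the labels, we may also assume that $X_j=Y_{k+1-j}$, $j\le k$, are i.i.d. Bernoulli$(p)$. Let $S_m$ denote their partial sums.

We use the following result [1, Theorem 1]. Cut $k$ i.i.d. continuous variables into consecutive blocks whose lengths are the cycle lengths of an independent uniform permutation of $k$ items. Sort the blocks by decreasing mean, and rotate each block so that its partial sums stay below its chord. The resulting walk has the same law as the original walk.

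For the rearranged walk, $S_m-mu$ is maximized by taking exactly the blocks with mean above $u$. Hence, as random functions of $u\in[0,1]$,
$$\max_{0\le m\le k}(S_m-mu)\ \overset{d}{=}\ \sum_{\text{blocks }F}\Big(\sum_{j\in F}X_j-|F|u\Big)_+ .$$
The identity extends to Bernoulli variables by adding continuous noise and letting it vanish. Therefore $Ee^{T}=E\prod_Fw_{|F|}$, where
$$w_\ell=E\exp\int_a^b\frac{(S_\ell-\ell u)_+}{V(u)}\,du\ \ge1,\qquad S_\ell\sim\mathrm{Bin}(\ell,p).$$
By the cycle index formula, $E\prod_Fw_{|F|}$ is the coefficient of $z^k$ in
$$\exp\Big(\sum_{\ell\ge1}\frac{w_\ell z^\ell}{\ell}\Big)=\frac1{1-z}\exp\Big(\sum_{\ell\ge1}\frac{(w_\ell-1)z^\ell}{\ell}\Big).$$
The last exponential has nonnegative coefficients, so $\log Ee^T\le\sum_\ell(w_\ell-1)/\ell$.

Put $f_u=u^{S_\ell}(1-u)^{\ell-S_\ell}$. Its logarithmic derivative in $u$ is $(S_\ell-\ell u)/V(u)$. With $E_u$ denoting expectation under $\mathrm{Bin}(\ell,u)$, it follows that
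$$w_\ell-1=E_p\int_a^b\frac{(S_\ell-\ell u)_+}{V(u)}\frac{f_u}{f_a}\,du
=\int_a^bE_u\Big[\frac{(S_\ell-\ell u)_+}{V(u)}\frac{f_p}{f_a}\Big]du .$$
Let $\theta=\log\frac{a(1-p)}{p(1-a)}$. From $\log x\ge1-1/x$ we get $\theta a\ge(a-p)/(1-p)$. When $S_\ell\ge\ell u$,
$$\log(f_a/f_p)=\ell\,\mathrm{KL}(a\|p)+\theta(S_\ell-\ell a)\ge\theta\ell(u-a).$$
Also $E_u(S_\ell-\ell u)_+\le\frac12\sqrt{\ell V(u)}$ and $\sum_\ell\ell^{-1/2}e^{-\ell x}\le\sqrt{\pi/x}$. Consequently
$$\sum_\ell\frac{w_\ell-1}{\ell}
\le\frac{\sqrt\pi}{2}\int_a^b\frac{du}{\sqrt{\theta u(1-u)(u-a)}}
\le\sqrt{\pi\,\frac{1-p}{a-p}}\ \arcsin\sqrt{\frac{b-a}{1-a}} .$$
To finish, use $\arcsin x\le\pi x/2$, $\frac{b-a}{1-a}\le\frac{b-p}{1-p}$ and $\pi^{3/2}/2<3$. ∎

**Proposition 3.** *The map $\hat L$ is $q$-cautious.*

*Proof.* If $c_k=1$ there is nothing to prove. If $c_k=0$, then $H_k=0$ and $\hat L_k=0$ almost surely. Otherwise, by Proposition 1, it suffices to bound the probability that $p=c_k$ is rejected.

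Condition on the labels after $k$, which fixes $d=d_k(p)$. We use a union bound over geometric ranges, as in [9]. If (1) holds with $K\in[e^i,e^{i+1}]$, $i\in\mathbb Z$, then
$$T(p+\eta e^id,\ p+e^{i+1}d)\ge A+5A^{1/3}+2\log\big(3+\min(|i|,|i+1|)\big).$$
By Proposition 2, the exponential of the left side has mean at most $\exp(3\sqrt{e/\eta})\le\exp(5A^{1/3})$. Markov's inequality bounds the rejection probability by $2\alpha\sum_{j\ge3}j^{-2}\le\alpha$. ∎

### B.2 Underconfidence

Fix $k$ and write $c=c_k$. If $c=0$ every method has zero underconfidence, so assume $c>0$. We compare both $\hat L$ and its competitors with the random distance
$$\Gamma=\sup\{x\in(0,c):T(c-x,c)<A\}>0,\qquad\gamma_k=E\,\Gamma .$$
By (T3) and continuity, for $0<x<c$,
$$T(c-x,c)\le Ax/\Gamma\ \text{ if }x<\Gamma,\qquad T(c-x,c)\ge Ax/\Gamma\ \text{ if }x\ge\Gamma.\tag{2}$$

We also need a deterministic scale. With $m_k(x)=\#\{i\le k:c_i>c-x\}$, put
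$$\lambda_k=\sup\{x\in(0,c/2]:\ m_k(x)\,x^2\le V(c-x)\},$$
and let $\lambda_k=0$ at positions where $c_k=0$. The ratio $x^2/V(c-x)=\frac{x}{c-x}\cdot\frac{x}{1-c+x}$ is increasing in $x$. Hence the defining set is an interval starting at zero, and
$$\lambda_k\ge\frac{c}{2k},\qquad\lambda_k\ge x\ \text{ whenever }\ x\le\frac{v(c)}2\ \text{ and }\ m_k(x)x^2\le\frac{v(c)}4.\tag{3}$$

Finally, let $g_k^-$ and $g_k^+$ be the infima of $E_{\mathbf c}|I\cap[0,c]|$ and $E_{\mathbf c}|I\cap[c,1]|$ over intervals valid at $k$. Taking $I=[L_k,1]$ shows that $g_k^-\le g_k^*$.

**Proposition 4.** *We have $\lambda_k\le3g_k^-$ and $\gamma_k\le(1+C\eta)g_k^-$.*

*Proof.* Let $I$ be valid at $k$. As in Pratt [12],
$$E|I\cap[0,c]|=\int_0^cP_{\mathbf c}(c-x\in I)\,dx.$$
For $p=c-x$, let $\mathbf c^p$ be obtained by replacing $c_i$ with $\min(c_i,p)$ for $i\le k$. This vector is monotonic and has $k$th entry $p$, so $P_{\mathbf c^p}(p\notin I)\le\alpha$.

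If $x<\lambda$, the second moment of $P_{\mathbf c}/P_{\mathbf c^p}$ under $P_{\mathbf c^p}$ is
$$\prod_{i\le k}\Big(1+\frac{(c_i-p)_+^2}{V(p)}\Big)\le e.$$
By Cauchy–Schwarz, $P_{\mathbf c}(p\notin I)\le\sqrt{e\alpha}<2/3$. Integrating over $x$ proves the first claim.

For the second, note that $\{i\le k:c_i>u\}$ is a window ending at $k$. Thus, $P_{\mathbf c}$-almost surely,
$$\log\frac{P_{\mathbf c}(Y)}{P_{\mathbf c^p}(Y)}=\int_p^c\frac{\sum_{i\le k:\,c_i>u}(Y_i-u)}{V(u)}\,du\le T(p,c).$$
On the event $x<(1-\eta)\Gamma$, this is at most $(1-\eta)A$ by (2). A change of measure gives
$$P_{\mathbf c}\big(x<(1-\eta)\Gamma,\ c-x\notin I\big)\le e^{-\eta A}.$$
Put $x_0=65A\lambda$ and integrate over $x<\min(x_0,c)$. We obtain
$$E|I\cap[0,c]|\ge(1-\eta)\gamma-E(\Gamma-x_0)_+-x_0e^{-A^{1/3}}.\tag{4}$$

We claim that $E(\Gamma-x_0)_+\le12\lambda/A$. If $\lambda\ge c/4$, then $\Gamma\le c\le x_0$. Otherwise put $m=m_k(2\lambda)$. The condition defining $\lambda$ fails at $2\lambda$, so
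$$c(1-c+2\lambda)\le2V(c-2\lambda)\le8m\lambda^2 .$$
The mean $\bar Y$ of the $m$ labels ending at $k$ therefore satisfies $E(c-\bar Y)^2\le4\lambda^2+8\lambda^2$.

Let $x=64A\lambda+2(c-\bar Y)_+$. If $x<c$, then at $u=c-3x/4$ we have $\bar Y-u\ge x/4$ and
$$V(u)\le c(1-c+2\lambda)\frac{x}{2\lambda}\le4m\lambda x .$$
Hence $H(u)\ge1/(16\lambda)$, and $T(c-x,c)\ge xH(u)/4\ge A$. So $\Gamma\le x$, which also holds when $x\ge c$. The inequality $(z-t)_+\le z^2/(4t)$, with $z=2(c-\bar Y)_+$ and $t=A\lambda$, proves the claim.

The last two terms of (4) are thus at most $C\lambda/A\le Cg_k^-/A$ in size. Taking the infimum over $I$ and using $\eta<0.63$ completes the proof. ∎

Next we control the right labels. Put $D_k=d_k(c_k)$ if $0<c_k<1$, and $D_k=0$ otherwise. Always $D_k\le v(c_k)$.

**Proposition 5.** *(a) For $0<u<c$, we have $E[(c-u)N_k(u)]\le1$.*

*(b) For $1\le j\le n-k$, we have $E\,D_k\le c_{k+j}-c+3\sqrt{v(c)/j}$.*

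*Proof.* (a) This is the classical Lundberg argument. Put $\theta=(c-u)/V(u)$ and $h(x)=x/(1-e^{-x})$. Since $h\ge1$ and $h(x)-x$ is decreasing,
$$h(\theta)\le\big(1+\theta(1-u)\big)h(\theta u)=\frac cu\,h(\theta u).$$
This rearranges to $1-c+ce^{-\theta}\le e^{-\theta u}$, so $Ee^{\theta(u-Y_i)}\le1$ for all $i>k$. The maximal inequality for nonnegative supermartingales gives $P((c-u)N(u)\ge s)\le e^{-s}$, which proves (a).

(b) Write $v=v(c)$ and $\omega=c_{k+j}-c$. We may assume $v>0$ and $\omega\le v$. Let $\bar Y$ be the mean of the $j$ labels after $k$. An admissible $\delta$ at $c$ has $V(c+\delta)\le2v$, and hence $j\delta(c+\delta-\bar Y)\le2v$. It follows that
$$D_k\le(\bar Y-c)_++\sqrt{2v/j}.$$
Each of these labels has variance at most $2v$, so $E(\bar Y-c)_+\le\omega+\sqrt{2v/j}$. ∎

Let $\varphi(z)=\log(3+\log(1+z))$. On $[0,\infty)$ this function is increasing and concave, with $\log3\le\varphi(z)\le2+z$.

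**Proposition 6.** *We have*
$$g_k(\hat L,\mathbf c)\le(1+C\eta)\gamma_k+\frac CA\,\gamma_k\,\varphi\Big(\frac{E\,D_k}{\gamma_k}\Big).\tag{5}$$
*In particular,*
$$g_k(\hat L,\mathbf c)\le(1+C\eta)\gamma_k+\frac CA\,E\,D_k.\tag{6}$$

*Proof.* Put $\xi=(\Gamma/2)N(c-\Gamma/2)$. Since $\Gamma$ depends only on the labels up to $k$, Proposition 5(a) gives $E[\xi\mid\Gamma]\le1$.

Let $x^*=c-\max(\hat L_k,\eta\Gamma)$, so that $c-\hat L_k\le x^*+\eta\Gamma$. Consider any $x$ with $\Gamma<x<x^*$, and set
$$y=x/\Gamma,\qquad p=c-x,\qquad K=x/d(p).$$
The value $p$ is not rejected, so $T(c-(1-\eta)x,c)<A+5A^{1/3}+\psi(K)$. By (2),
$$(1-\eta)y\le1+5\eta+\psi(K)/A.\tag{7}$$
(If $(1-\eta)y<1$, this inequality is trivial.)

We bound $K$ on both sides. Proposition 1 gives $d(p)\le x+D$. When $c=1$ this follows instead from $d(p)\le1-p$. Hence $1/K\le1+D/\Gamma$.

In the other direction, every $\delta<\eta\Gamma/(2+2\xi)$ is admissible at $p$. Indeed, $\delta<\eta\Gamma<p$ and $p+\delta<c-\Gamma/2$, so $\delta N(p+\delta)\le2\delta\xi/\Gamma\le1$. Hence $K\le2y(1+\xi)/\eta$.

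Using $2\log(3+s)\le2\log3+2s/3$ and $\log y\le y/e$, we obtain
$$\psi(K)\le2\varphi(D/\Gamma)+y/4+\xi+\log(2/\eta).$$
Substitute this into (7). Since $1-\eta-1/(4A)>1/5$ and $\log(2/\eta)/A\le C\eta$,
$$y\le1+C\eta+\frac CA\big(\varphi(D/\Gamma)+\xi\big).$$
The right side exceeds one, so it bounds $x^*/\Gamma$ whether or not such an $x$ exists. Multiply by $\Gamma$ and take expectations. Jensen's inequality with weights $\Gamma/\gamma$ gives $E[\Gamma\varphi(D/\Gamma)]\le\gamma\varphi(ED/\gamma)$, which proves (5). The bound $\varphi(z)\le2+z$ then gives (6). ∎

Just before a jump, $E\,D_k$ can be much larger than $\lambda_k$. The next proposition shows that this cannot happen in total.

**Proposition 7.** *For every monotonic $\mathbf c$, we have $\sum_kE\,D_k\le C\sum_k\lambda_k$.*

*Proof.* Partition the positions with $0<c_k<1$ into consecutive blocks $J_1,J_2,\dots$, working from the left. If $J_r$ starts at $b_r$, put $\nu_r=v(c_{b_r})$, and let its length $n_r$ be the largest $\ell$ for which
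$$c_{b_r+\ell-1}-c_{b_r}\le\min\big(\nu_r/2,\sqrt{\nu_r/\ell}\big).$$
Put $w_r=\min(\nu_r/2,\sqrt{\nu_r/n_r})$ and $s_r=n_rw_r$, with $s_0=0$. On $J_r$ we have $\nu_r/2\le v(c_k)\le3\nu_r/2$.

First we show that $\sum_{k\in J_r}E\,D_k\le10s_r$. If $w_r=\nu_r/2$, this follows from $D_k\le v(c_k)$. Otherwise $s_r=\sqrt{\nu_rn_r}$. Apply Proposition 5(b) with $k+j$ equal to the last position of $J_r$, and use $D_k\le v(c_k)$ at that last position. The sum is at most
$$\tfrac32\nu_r+n_rw_r+3\sum_{1\le j<n_r}\sqrt{\frac{3\nu_r}{2j}}\le10s_r .$$

Next we show that
$$s_r\le64\sum_{k\in J_r}\lambda_k+\tfrac12s_{r-1}.\tag{8}$$

*Case 1: $r=1$, or $\nu_{r-1}/\nu_r\notin[1/4,4]$.* Every position before $J_r$ has probability at most $c_{b_r}-\nu_r/2$. For $r=1$ these probabilities are zero. For $r>1$ this follows because $v$ is 1-Lipschitz and lies in $[\nu_{r-1}/2,3\nu_{r-1}/2]$ on $J_{r-1}$. So $m_k(w_r/4)\le n_r$ on $J_r$, and (3) gives $\lambda_k\ge w_r/4$.

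*Case 2: the ratio lies in $[1/4,4]$ and $w_{r-1}\ge w_r/8$.* Maximality of $n_{r-1}$ gives $c_{b_r}-c_{b_{r-1}}>w_{r-1}/2$. For $x=w_r/64\le w_{r-1}/8$ and $k\in J_r$, it follows that $m_k(x)\le n_{r-1}+n_r$. Thus
$$m_k(x)x^2\le\frac{\nu_{r-1}}{64}+\frac{\nu_r}{4096}\le\frac{\nu_r}8\le\frac{v(c_k)}4,$$
and (3) gives $\lambda_k\ge w_r/64$.

*Case 3: the ratio lies in $[1/4,4]$ and $w_{r-1}<w_r/8$.* Here $w_{r-1}<\nu_{r-1}/2$, so
$$s_{r-1}=\nu_{r-1}/w_{r-1}\ge2\nu_r/w_r\ge2s_r.$$

Each case implies (8). Summing it over $r$ gives $\sum_rs_r\le128\sum_k\lambda_k$. ∎

**Proof of Theorem 1.** Cautiousness is Proposition 3. Summing (6) and applying Propositions 4 and 7 gives
$$G(\hat L,\mathbf c)\le(1+C\eta)\sum_kg_k^-+\frac CA\sum_k\lambda_k\le(1+C\eta)\,G^*(\mathbf c).$$

For a single position, note that $\gamma\mapsto\gamma\varphi(ED/\gamma)$ is nondecreasing, since $\varphi$ is concave and nonnegative. We may therefore replace $\gamma_k$ in (5) by its upper bound $(1+C\eta)g_k^*$. By (3) and Proposition 4, $g_k^*\ge c_k/(6k)$, while $D_k\le c_k$. The argument of $\varphi$ is then at most $6k$, and $\varphi(6k)\le C+\log\log3k$. ∎

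**Proof of Corollary 1.** Validity follows from a union bound. Halving $\alpha$ replaces $A$ by $A+\log2$. By (2), this multiplies $\Gamma$ by at most $1+1/A$. Thus (6) and Proposition 4 give
$$E(c-\hat L_k)_+\le(1+C\eta)g_k^-+\frac CA\,E\,D_k,$$
where $g_k^\pm$ still refer to level $q$.

We show that $E\,D_k\le Cg_k^+$, and may assume $v=v(c)>0$. Let $m^+(x)=\#\{i\ge k:c_i<c+x\}$ and
$$\lambda^+=\sup\{x\in(0,(1-c)/2]:m^+(x)x^2\le V(c+x)\}.$$
The mirror image of Proposition 4 gives $\lambda^+\le3g_k^+$. If $\lambda^+\ge v/8$, then $D_k\le8\lambda^+$. Otherwise, for $x=2\lambda^+<v/4$,
$$m^+(x)>\frac{V(c+x)}{x^2}\ge\frac{3v}{8x^2}>3 .$$
Hence $j=m^+(x)-1\ge v/(4x^2)$ and $c_{k+j}-c<x$. Proposition 5(b) gives $E\,D_k\le7x=14\lambda^+$.

Adding the symmetric bound for $E(\hat U_k-c)_+$ yields $E|\hat I_k|\le(1+C\eta)(g_k^-+g_k^+)$. Every valid interval has expected length at least $g_k^-+g_k^+$. ∎

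### B.3 Limits of other methods

By (3) and Proposition 4, $g_k^*>0$ whenever $c_k>0$. For an upper bound, let $\bar Y$ be the mean of the $m$ labels ending at $k$. Hoeffding's inequality shows that $(\bar Y-\sqrt{A/(2m)})_+$ is a cautious bound at $k$, so
$$g_k^*(\mathbf c)\le c_k-c_{k-m+1}+2\sqrt{A/m}.\tag{9}$$
We also use the standard inequality
$$\sum_y\sqrt{P(y)Q(y)}\le\sqrt{1-\mathrm{TV}(P,Q)^2}\le e^{-\mathrm{TV}(P,Q)^2/2}.\tag{10}$$

**Proof of Theorem 2.** We use a randomly perturbed staircase, a standard construction in isotonic lower bounds (see, for example, [10]). A method that does not know the perturbation loses order $A^{1/3}$ in log-likelihood ratio, and we convert this loss into underconfidence. Throughout, $A_0$ is sufficiently large.

Put $w=\sqrt{A/n}$, $B=\lfloor A^{1/3}/16\rfloor$ and $\ell=\lceil n/B\rceil$. Divide the positions into at most $B$ consecutive blocks of length $\ell$, the last possibly shorter. On block $r$, set
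$$c_i=\frac12+\frac w{20}+\frac{2r+\varepsilon_r}{\sqrt\ell},\qquad\varepsilon_r\in\{-1,1\}.$$
Every such map is monotonic and has values in $[\frac12+\frac w{20},\frac12+\frac w{10}]$. By (9) with $m=k$, it satisfies $G^*(\mathbf c)\le Cnw$.

Fix $k\ge n/2$. Let $\bar Y$ be the mean of the first $k$ labels, and let $\Lambda(p)$ be their log-likelihood ratio for $\mathbf c$ against the constant probability $p$. Then $\Lambda'(p)=-k(\bar Y-p)/V(p)$. A direct calculation, (10) and Hoeffding's inequality give, for $p\le1/2$,
$$E_{\mathbf c}e^{\Lambda(1/2)}\le e^{A/25},\qquad E_{\mathbf c}e^{-\Lambda(p)/2}\le e^{-n(1/2-p)^2/4},\qquad P_{\mathbf c}(\bar Y\le p)\le e^{-A/400-n(1/2-p)^2}.\tag{11}$$
Let $\mathcal I=[\frac12-4w,\frac12]$.

*A bound designed for $\mathbf c$.* Put
$$L_k'=\inf\big(\{p\in(0,\tfrac12):\Lambda(p)\le A\}\cup\{\tfrac12\}\big).$$
This is cautious at $k$. Indeed, if the true $k$th probability is $p\in(0,\frac12)$, then $e^{\Lambda(p)}$ is nondecreasing in the labels and has mean at most one, so Markov's inequality applies. If that probability is $0$ then $L_k'=0$, and if it is at least $\frac12$ there is nothing to check.

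If $L_k'<p\le\frac12$, then either $\Lambda(p)\le A$ or $\bar Y<p$, because $\Lambda$ decreases on $(0,\bar Y]$. Integrating over $p$ and using (11) gives
$$g_k^*(\mathbf c)\le c_k-\tfrac12+\int_{\mathcal I}P_{\mathbf c}(\Lambda(p)\le A)\,dp+Cwe^{-A/400}.\tag{12}$$

*An arbitrary cautious map.* By Cauchy–Schwarz and (11), $P_{\mathbf c}(L_k>\frac12)\le\sqrt{\alpha e^{A/25}}\le e^{-A/3}$. Hence
$$g_k(L,\mathbf c)\ge c_k-\tfrac12+\int_{\mathcal I}P_{\mathbf c}(L_k\le p)\,dp-we^{-A/3}.\tag{13}$$

Now choose the signs independently and uniformly, and write $\mathbb P$ for the joint law of signs and labels. At least $B/4$ complete blocks precede the block containing $k$. Condition on the signs of all other blocks, and let $Q$ be the resulting law of the labels. Put $Z=\log(P_{\mathbf c}(Y)/Q(Y))$.

On each preceding block, Hoeffding's inequality shows that the two possible label distributions have total variation distance at least $1-2e^{-2}$. Each is therefore at distance at least $1/3$ from their average. Applying (10) block by block gives $\mathbb Ee^{-Z/2}\le e^{-B/72}$. With $s=B/144$, it follows that $\mathbb P(Z\le2s)\le e^{-s}$.

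For $p\in\mathcal I$, the vector $\mathbf c^p=(p,\dots,p,c_{k+1},\dots,c_n)$ does not depend on the unconditioned signs, and $\log(Q/P_{\mathbf c^p})=\Lambda(p)-Z$. Cautiousness under $\mathbf c^p$ therefore gives
$$\mathbb P\big(L_k>p,\ \Lambda(p)-Z\le A-s\big)\le e^{-s}.$$
Combining the two estimates and removing the conditioning,
$$\mathbb P(L_k\le p)\ge\mathbb P(\Lambda(p)\le A+s)-2e^{-s}.$$
Together with (12) and (13), this yields
$$\mathbb E\big[g_k(L,\mathbf c)-g_k^*(\mathbf c)\big]\ge\mathbb E\,\big|\{p\in\mathcal I:A<\Lambda(p)\le A+s\}\big|-8we^{-s}-Cwe^{-A/400}.$$

By (11) and Hoeffding's inequality, with probability at least $1/2$ we have
$$\Lambda(\tfrac12)\le A,\qquad\Lambda(\tfrac12-4w)\ge2A,\qquad|\bar Y-\tfrac12|\le w.$$
On this event $|\Lambda'|\le25nw$ on $\mathcal I$, so the set above has measure at least $s/(25nw)=sw/(25A)$. Since $s$ is of order $A^{1/3}$, the expected excess at position $k$ is at least $\kappa wA^{-2/3}$.

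At positions $k<n/2$ the excess is nonnegative by definition. Some choice of signs therefore satisfies
$$G(L,\mathbf c)-G^*(\mathbf c)\ge\kappa nwA^{-2/3}.$$
The theorem follows from $G^*(\mathbf c)\le Cnw$. ∎

**Proof of Theorem 3.** We begin with a mixture over window lengths, following [3, Lemma 4.1]. Let $\mathcal M$ be the set of powers of 4 in $[n^{3/4},n/2]$. Put
$$J=|\mathcal M|,\qquad\beta=\tfrac1{12}\log J,\qquad\delta_m=\sqrt{\beta/m}.$$
For large $n$ we have $J\ge36$ and $\beta\ge\kappa\log\log n$.

For $k\ge n/2$, $p\in[\frac14,\frac12]$ and $m\in\mathcal M$, let $\mathbf c^{k,p,m}$ equal $p$ up to position $k-m$, then $p+\delta_m$ up to position $k$, and $1$ afterwards. Compare it with the map that equals $p$ up to $k$ and $1$ afterwards. Under the latter, the product of the likelihood ratios for $m$ and $m'=4^im$, $i\ge0$, has mean
$$\Big(1+\frac{\delta_m\delta_{m'}}{V(p)}\Big)^m\le\exp(6\beta2^{-i})\le1+2^{-i}\sqrt J .$$
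Here we used $V(p)\ge1/6$ and convexity of the exponential. The likelihood ratio of the uniform mixture over $\mathcal M$ thus has second moment at most $1+3/\sqrt J\le3/2$. Since $\sqrt{3\alpha/2}<1/2$, Cauchy–Schwarz and cautiousness give
$$\frac1J\sum_{m\in\mathcal M}P_{\mathbf c^{k,p,m}}(L_k\le p)\ge\frac12.\tag{14}$$
For some $m$, the map $\mathbf c^{k,p,m}$ therefore has $g_k\ge\delta_m/2$, while (9) gives $g_k^*\le2\sqrt{A/m}$. This proves (b).

For (a), consider the staircases $\mathbf s^{u,m}$ with entries
$$s_i=u+\delta_m\lceil i/m\rceil,\qquad u\in[\tfrac15,\tfrac12].$$
For large $n$ we have $\delta_m\lceil n/m\rceil\le2\sqrt\beta\,n^{-1/8}\le1/20$. Fix $k\ge n/2$ and put $p=s_k-\delta_m$. As $u$ varies, $p$ covers $[\frac14,\frac12]$, and for these values $\mathbf s^{u,m}\le\mathbf c^{k,p,m}$ in every coordinate. Since $L_k$ is nondecreasing in the labels,
$$g_k(L,\mathbf s^{u,m})\ge\delta_mP_{\mathbf s^{u,m}}(L_k\le p)\ge\delta_mP_{\mathbf c^{k,p,m}}(L_k\le p).$$
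Integrate over $u$, average over $m$, sum over $k\ge n/2$ and apply (14). This gives
$$\frac1J\sum_{m\in\mathcal M}\int_{1/5}^{1/2}\frac{G(L,\mathbf s^{u,m})}{\delta_m}\,du\ge\frac n{16}.$$
Some staircase therefore has $G(L,\mathbf s^{u,m})\ge n\delta_m/5$. On the other hand, applying (9) with the window that starts at the beginning of the current step gives
$$G^*(\mathbf s^{u,m})\le\lceil n/m\rceil\sum_{j=1}^m2\sqrt{A/j}\le8n\sqrt{A/m}.$$
The ratio is at least $\sqrt{\beta/A}/40$, which proves (a). ∎
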